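# Optimal Tomography of Temporal Marginals for Markov Quantum Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal state tomography recovers the states and dynamics of a quantum process from its Kirkwood–Dirac temporal state. The quantum snapshotting scheme proposed for this task has a sample bound exponential in the number $n$ of times. We determine the cost of learning all $k$-time marginals, with every correlator accurate to a small error $\varepsilon$. For Markov processes of fixed dimension, and without quantum memory between runs, $\Theta(k^2\log^3(2n/k)/\varepsilon^2)$ runs are necessary and sufficient for every $k\le n$. The lower bound allows adaptivity and arbitrary ancillas within a run. Snapshotting with one fixed sequence of instruments is much more expensive. Whatever the instruments and the postprocessing, it needs order $n^{1/2}$ runs for the single-time states and order $n^{2/3}$ runs for the two-time marginals. Both rates are attained up to a logarithm. With $r$ sequences fixed in advance, the optimal exponents are $1/(2r)$ and $2/(3r)$. Without the Markov assumption, $\Omega\big(\binom nk/\varepsilon^2\big)$ runs are required.

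---

*Introduction.* — A basic task in quantum information is to learn the local properties of a large system from few copies. For $n$ qudits at one time and fixed $k$, all $k$-body marginals can be learned from $O(\log n)$ copies [2,3]. Temporal states let us ask the same question about one system at $n$ times. The new difficulty is that measuring one marginal disturbs the later ones.

Consider a Markov process $\mathfrak P=(\rho,\mathcal E_2,\dots,\mathcal E_n)$ on $\mathbb C^q$. Here $\rho$ is the state at time $1$, and the channel $\mathcal E_t$ leads from time $t-1$ to time $t$. Its right Kirkwood–Dirac (KD) temporal state [1,4] is the operator $\Upsilon$ with correlators

$$
\operatorname{Tr}[\Upsilon\,(A_n\otimes\cdots\otimes A_1)]=\operatorname{Tr}\big[\mathcal E_n(\cdots\mathcal E_2(\rho A_1)A_2\cdots)A_n\big].\tag{1}
$$

The marginals of $\Upsilon$ are the temporal states of the same process on fewer times. In particular, the single-time marginals are the undisturbed states $\rho_t$.

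Jia [1] introduced temporal state tomography (TST) and, building on Ref. [5], solved it by quantum snapshotting. A fixed informationally complete instrument is applied at every time, and the outcome frequencies are combined linearly. The resulting bound, for error in a Schatten $p$-norm, is exponential in $n$. Ref. [1] asks for optimal instruments and for sharper bounds.

For finite $p$ the exponential is forced by normalization alone. If all channels are the identity, then $\Upsilon$ is $\mathbb I\otimes\rho$ multiplied by a permutation of the tensor factors. Hence $\|\Upsilon-\Upsilon'\|_p=q^{(n-1)/p}\|\rho-\rho'\|_p$, while a run supplies only one copy of $\rho$. We therefore measure the error on the correlators themselves.

**Definition 1 ($k$-time TST).** For $1\le k\le n$, let

$$
d_k(\Upsilon,\Upsilon')=\max\big|\operatorname{Tr}[(\Upsilon-\Upsilon')(A_n\otimes\cdots\otimes A_1)]\big|,\tag{2}
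$$

where $\|A_t\|_\infty\le1$ for all $t$ and at most $k$ of the $A_t$ differ from $\mathbb I$. A protocol solves $k$-time TST if, for every Markov process, it outputs a temporal state $\hat\Upsilon$ with $d_k(\Upsilon,\hat\Upsilon)\le\varepsilon$ with probability at least $2/3$.

This is the task of Ref. [1] with distance $d_k$. We have $d_1=\max_t\|\rho_t-\rho_t'\|_1$. For fixed $k$ and $q$, $d_k$ is equivalent to the largest trace-norm error of a $k$-time marginal. The distance $d_n$ controls every value of every right KD temporal quasiprobability distribution.

We find the sample complexity of this task up to a constant depending on $q$. We also find, up to a logarithm, the best that any fixed sequence of instruments can do.

The closest earlier work is the temporal shadow protocol of White, Hollenberg, Hill and Modi [6]. It learns low-weight marginals of the *process tensor* from logarithmically many runs. In those marginals the system is depolarized at the omitted times, whereas in Eq. (1) it is left alone, so the two tasks differ. Other related work treats a single channel [7,8], or the value of an ancilla for correlators at a prescribed set of times [9]. To our knowledge, the optimal dependence on $n$ was not known for temporal marginals, even for $k=1$.

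Several of our tools come from elsewhere. The optimal protocol uses the binary tree of private continual counting [10,11]. Its lower bound adapts the recursion for maxima along a tree that Bairaktari, Dahl and Larsen introduced for that problem [12]; a four-ary version appears in Ref. [13]. We replace their privacy argument by a bound on Fisher information and a van Trees inequality [14]. Bounding Fisher information by purification is standard in quantum metrology [15], and averaging products of estimates over paths has been used in group synchronization [16].

*Protocols and measurement settings.* — A *run* is one pass through the process. During a run, a general *protocol* may couple the system at each time to an arbitrary ancilla that is kept for the whole run. The run ends with a measurement having finitely many outcomes. Only classical information passes between runs, and each experiment may depend on earlier outcomes and on a random seed.

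A *setting* is a list of $n$ instruments on the system, one for each time and each with finitely many outcomes. An instrument may use its own randomness, but nothing is shared between times. An *$r$-setting protocol* fixes $r$ settings, and the number of runs of each, deterministically in advance. Its postprocessing is arbitrary. The snapshotting scheme of Ref. [1] has $r=1$.

Our protocols use only one nontrivial operation. Choose an informationally complete POVM $\{K_b\}$ and a basis of density operators $\{\tau_a\}$, each with $q^2$ elements. A *cut* is the instrument with branches

$$
X\mapsto q^{-2}\operatorname{Tr}(K_bX)\,\tau_a .\tag{3}
$$

It measures the system and prepares a random known state. A *lazy instrument* makes a cut with a fixed positive probability, otherwise does nothing, and records which case occurred. Its branches span all superoperators, so it is informationally complete.

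*Optimal sample complexity.* — Throughout, $q\ge2$, $n\ge4$, $1\le k\le n$ and $0<\varepsilon\le1/2000$. The letter $c$ denotes positive absolute constants, and $c_q,C_q$ denote positive constants depending only on $q$.

**Theorem 1 (Sample complexity of $k$-time TST).** *Let $L=\log_2(2n/k)$. The least number $N$ of runs with which a protocol solves $k$-time TST for Markov processes satisfies*

$$
c\,\frac{k^2L^3}{\varepsilon^2}\le N\le C_q\frac{k^2L^3}{\varepsilon^2}.
$$

*The upper bound is attained with at most $2L$ settings.*

Setting $\ell$ makes cuts at the multiples of $2^\ell$. It thereby learns the channel across every dyadic interval of that length, and any other interval is a union of logarithmically many dyadic ones. The lower bound shows that none of the three logarithms can be saved. At $k=n$, the complete temporal quasiprobability distribution is obtained from $O(n^2/\varepsilon^2)$ runs.

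**Theorem 2 (Settings versus runs).** *Let $1\le r\le n$, and put*

$$
\gamma=\frac1{2r}\quad\text{if }k=1,\qquad\qquad\gamma=\frac2{3r}\quad\text{if }k\ge2 .
$$

*The least number $N_r$ of runs with which an $r$-setting protocol solves $k$-time TST for Markov processes satisfies*

$$
c\,\frac{k^2}{\varepsilon^2}\Big(\frac nk\Big)^{\gamma}\le N_r\le C_q\,r^3\log n\;\frac{k^2}{\varepsilon^2}\Big(\frac nk\Big)^{\gamma}.
$$

*For $r=1$, the upper bound is attained by applying the same lazy instrument at every time.*

A lazy instrument with nonlinear postprocessing is therefore optimal among all fixed instruments, up to a factor $O(\log n)$. For fixed $k$, $q$ and $\varepsilon$, a polylogarithmic number of runs is possible exactly when $r=\Omega(\log n/\log\log n)$.

The branches of the instruments constructed in Theorem 1 of Ref. [1] sum to the completely depolarizing channel. This choice has a cost that postprocessing cannot remove.

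**Corollary 1.** *Suppose that, in a one-setting protocol, the branches of every instrument before time $n$ sum to the completely depolarizing channel. Then the protocol needs at least $c\,kn/\varepsilon^2$ runs for $k$-time TST.*

Equation (1) also defines the temporal state of a process with memory. In that case $\rho$ and $\mathcal E_t$ involve an inaccessible environment, and the $A_t$ act on the system. The next result shows that Theorem 1 does not extend to such processes.

**Theorem 3 (Processes with memory).** *A protocol that solves $k$-time TST for all processes with an arbitrary environment needs at least $c\binom nk/\varepsilon^2$ runs.*

For fixed $k$ this is tight up to a factor $O(\log n)$, since the scheme of Ref. [1] can be applied to each set of $k$ times separately. Table I collects the results. The proofs are given in the Appendices.

**Table I.** Number of runs for fixed $q$, omitting a factor $\varepsilon^{-2}$. A tilde hides a factor $O(\log n)$.

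| Process and access | $k=1$ | $k\ge2$ |
|---|---|---|
| Markov, instruments of Ref. [1] | $\Omega(n)$ | $\Omega(kn)$ |
| Markov, best single setting | $\tilde\Theta(n^{1/2})$ | $\tilde\Theta(k^{4/3}n^{2/3})$ |
| Markov, fixed number $r$ of settings | $\tilde\Theta(n^{1/(2r)})$ | $\tilde\Theta(k^2(n/k)^{2/(3r)})$ |
| Markov, any protocol | $\Theta(\log^3n)$ | $\Theta(k^2\log^3(2n/k))$ |
| With memory, any protocol, fixed $k$ | $\tilde\Theta(n)$ | $\tilde\Theta(n^k)$ |

*Examples.* — Two families of qubit processes give all our Markov lower bounds. Let $\mathcal U(\theta)$ be conjugation by $e^{-i\theta Z/2}$. To *mark* an interval $[s,t]$ with $s<t$ means to put $A_s=|0\rangle\langle1|$ and $A_t=|1\rangle\langle0|$ in Eq. (1).

(i) A *phase process* has $\rho=\mathcal U(\theta_1)(|+\rangle\langle+|)$ and $\mathcal E_t=\mathcal U(\theta_t)$. Write $\phi_t=\theta_1+\dots+\theta_t$. Then $\langle0|\rho_t|1\rangle=\frac12e^{-i\phi_t}$. Marking disjoint intervals $[s_j,t_j]$ gives the correlator

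$$
\tfrac12\exp\Big[-i\sum_j(\phi_{t_j}-\phi_{s_j})\Big].\tag{4}
$$

(ii) A *reset process* is specified by disjoint intervals $I=[t_-,t_+]$. It has $\mathcal E_t=\mathcal U(\theta_t)$ when $t_-<t\le t_+$ for one of them. Every other channel resets the qubit to $|0\rangle$, and $\rho=|0\rangle\langle0|$. All its single-time states equal $|0\rangle\langle0|$. Marking a collection of these intervals gives

$$
\exp\Big[-i\sum_{I\text{ marked}}\ \sum_{t_-<t\le t_+}\theta_t\Big].\tag{5}
$$

These examples explain the exponents heuristically. Take a lazy instrument with cut probability $p$, and constant accuracy. In (i), a run is broken into about $np$ segments whose errors accumulate, so we need $np/N\lesssim1$. Each time must also be observed, so $Np\gtrsim1$. Together these give $N\gtrsim n^{1/2}$. In (ii), a rotation between two adjacent times is seen only when both are cut. The second condition becomes $Np^2\gtrsim1$, which gives $N\gtrsim n^{2/3}$. Appendix C proves these bounds for arbitrary time-dependent instruments.

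*Conclusion and discussion.* — Temporal marginals obey the same consistency conditions as spatial ones, but they are harder to learn. For fixed $k$, the spatial cost $O(\log n)$ becomes $\Theta(\log^3n)$ for Markov processes. It becomes a power of $n$ if the apparatus has a bounded number of settings or the process has memory. Thus using one instrument throughout the experiment has a definite price, which is different for states and for correlations.

Several questions remain open. We have not optimized the dependence on $q$, and Theorem 2 leaves a factor $r^3\log n$. Our correlator estimates are explicit, but we give no efficient method for the last step of fitting one process to all of them. Finally, our lower bounds do not cover quantum memory between runs.

## Appendix A: Proof of the upper bounds

Put $\mathcal E_1(X)=\operatorname{Tr}(X)\rho$. Add fictitious times $t\le0$ with $\mathcal E_t(X)=\operatorname{Tr}(X)\mathbb I/q$. Cuts at those times can be simulated classically. For an interval $J=(s,t]$, write

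$$
\mathcal E_J=\mathcal E_{t\leftarrow s}=\mathcal E_t\circ\cdots\circ\mathcal E_{s+1}.
$$

We regard superoperators as $q^2\times q^2$ matrices with Frobenius norm $\|\cdot\|_F$. A channel has norm at most $q$, because its Choi matrix is positive with trace $q$.

Let $\{\tilde K_b\}$ and $\{\tilde\tau_a\}$ be the bases dual to those in Eq. (3). Suppose that consecutive cuts occur at $s<t$, with preparation $a$ at $s$ and outcome $b$ at $t$. Then

$$
Y(X)=q^2\operatorname{Tr}(\tilde\tau_aX)\,\tilde K_b
\qquad\text{satisfies}\qquad
\mathbb E\,Y=\mathcal E_{t\leftarrow s},\quad\|Y\|_F\le C_0,\tag{A1}
$$

where $C_0$ depends only on $q$. Given the times of the cuts, the estimates $Y$ for different gaps between cuts are independent, by the Markov property.

**Lemma 1.** *Suppose that for every nonempty set $S$ of at most $k$ times, some interval $(s,\max S]$ with $s\le0$ is partitioned into intervals $J$ whose right endpoints include $S$. Suppose that we have estimates satisfying*

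$$
\sum_J\|\hat{\mathcal E}_J-\mathcal E_J\|_F\le\frac{\varepsilon}{2\sqrt q}
$$

*for each of these partitions. Then we can output a Markov temporal state with $d_k(\Upsilon,\hat\Upsilon)\le\varepsilon$.*

*Proof.* Project each estimate onto the convex set of channels. This does not increase its Frobenius error. A correlator supported on $S$ is the trace of a composition of the $\mathcal E_J$ and maps $X\mapsto XA_t$, applied to a state. All these maps contract the trace norm, and the induced trace norm is at most $\sqrt q\,\|\cdot\|_F$. Replacing the $\mathcal E_J$ one at a time therefore changes the correlator by at most $\varepsilon/2$.

Output any Markov process whose correlators are all within $\varepsilon/2$ of the estimated ones. The true process is such a process, and the triangle inequality finishes the proof. ∎

**Proof of the upper bound in Theorem 1.** Let $\lambda=\lceil\log_2(n/k)\rceil\le L$. For $\ell=0,\dots,\lambda$, perform $M$ runs with cuts at the multiples of $2^\ell$ and no other intervention. Averaging (A1) estimates $\mathcal E_J$ for every dyadic interval $J\subseteq(0,n]$ of length at most $2^\lambda$. The Frobenius errors $e_J$ are independent. Hoeffding's inequality, applied to each matrix entry, gives $\mathbb E\exp(c_qMe_J^2)\le2$.

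Given $S$, split $(0,\max S]$ at the points of $S$ and at the multiples of $2^\lambda$. This gives at most $2k$ intervals, each a union of at most $2(\lambda+1)$ dyadic ones. The resulting partition has at most $8kL$ pieces.

There are at most $(en/k)^k\le e^{kL}$ sets $S$. By Markov's inequality and a union bound, with probability at least $2/3$ all the partitions satisfy

$$
c_qM\sum_Je_J^2\le8kL\ln2+kL+\ln3\le10kL .
$$

By Cauchy–Schwarz, $(\sum_Je_J)^2\le80k^2L^2/(c_qM)$. Lemma 1 thus applies with $M=\lceil C_qk^2L^2/\varepsilon^2\rceil$. There are $\lambda+1\le2L$ settings. ∎

With a lazy instrument, a given pair of times rarely appears as a pair of consecutive cuts. We compensate by averaging over many choices of intermediate times.

**Lemma 2.** *Let $m\ge1$ be an integer. Consider the setting that applies the lazy instrument with cut probability $1/(2m)$ at the points of an evenly spaced grid, and does nothing elsewhere. Let $s<t$ be grid points $\ell$ steps apart, and let $h=\lceil\ell/m\rceil$. If $M\ge C_q(m+h)$, then $2M$ runs give an estimate with*

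$$
\mathbb E\|\hat{\mathcal E}-\mathcal E_{t\leftarrow s}\|_F^2\le C_q\,\frac{m+h+m^22^{-h}}M .
$$

*Proof.* Put $B_0=\{s\}$ and $B_h=\{t\}$. If $h\ge2$, divide the $\ell-1$ intermediate grid points into consecutive layers $B_1,\dots,B_{h-1}$ with sizes in $[m,2m)$. Define block matrices

$$
T_j=\frac{\big(\mathcal E_{u\leftarrow u'}\big)_{u\in B_j,\ u'\in B_{j-1}}}{\sqrt{|B_j||B_{j-1}|}},\qquad j=1,\dots,h .
$$

A product $T_j\cdots T_{i+1}$ has the same form, with layers $B_j$ and $B_i$. Its squared Frobenius norm is therefore at most $q^2$, and $T_h\cdots T_1=\mathcal E_{t\leftarrow s}$.

Points $u'\in B_{j-1}$ and $u\in B_j$ are at most $4m$ steps apart. They are consecutive cuts with a known probability

$$
\pi_{uu'}\ge\frac1{4m^2}\Big(1-\frac1{2m}\Big)^{4m}\ge\frac1{64m^2}.
$$

In one run this happens for at most one pair in $B_{j-1}\times B_j$. Put $Y/\big(\pi_{uu'}\sqrt{|B_j||B_{j-1}|}\big)$ in that block, and zero in all other blocks. This is an unbiased estimate of $T_j$. Let $T_j+\Delta_j$ be its average over $M$ runs, using one batch of runs for odd $j$ and another for even $j$.

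Given the cut times, the estimates for different $j$ are independent. For $h\ge2$, the law of the $j$th depends only on the cuts in $B_{j-1}\cup B_j$, and these sets are disjoint for indices of equal parity. Hence the $\Delta_j$ are independent and have mean zero. For fixed block matrices $X,X'$, summing over the position of the nonzero block gives

$$
\mathbb E\|X\Delta_jX'\|_F^2\le\frac{64C_0^2m^2}{M|B_j||B_{j-1}|}\,\|X\|_F^2\,\|X'\|_F^2 .\tag{A2}
$$

Take $\hat{\mathcal E}=(T_h+\Delta_h)\cdots(T_1+\Delta_1)$. Its error is a sum of terms indexed by the nonempty sets $\Sigma\subseteq\{1,\dots,h\}$ of positions that carry a $\Delta$. These terms are orthogonal in mean square.

We bound each term by applying (A2) repeatedly. The deterministic factor between two adjacent $\Delta$'s is the identity on a layer, with squared norm at most $2mq^2$. Every other deterministic factor has squared norm at most $q^2$. Put $\eta=128C_0^2q^2/M$. The mean square of a term is then at most $q^2$ times a product of weights, one for each maximal stretch of consecutive indices in $\Sigma$. A stretch of length $l$ has weight

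$$
(\eta m)^l\,m^{\nu-1},
$$

where $\nu\in\{0,1,2\}$ is the number of end layers $B_0,B_h$ that it touches.

By the assumption on $M$, we may suppose that $2\eta(2m+h)\le1$. The total weight of all stretches other than $\{1,\dots,h\}$ is then

$$
w\le\sum_{l\ge1}(\eta m)^l\Big(2+\frac hm\Big)\le2\eta(2m+h)\le1 .
$$

The sets $\Sigma\ne\{1,\dots,h\}$ thus contribute at most $q^2(e^w-1)\le2q^2w$. The remaining set contributes at most $q^2m(\eta m)^h\le q^2\eta m^22^{1-h}$. ∎

**Proof of the upper bound in Theorem 2.** Setting $i=0,\dots,r-1$ is the setting of Lemma 2 on the grid $R^i\mathbb Z$, with $m$ and $R$ chosen below. We will need estimates for polynomially many intervals in $n$. Taking entrywise medians of real and imaginary parts over $O(\log n)$ repetitions makes all of them accurate at once, to within $C_q$ times the root mean square bound.

For $k\ge2$, take $m=\lceil(n/k)^{1/(3r)}\rceil$ and $R=m^3$. Split $(0,\max S]$ at the points of $S$ and at the multiples of $R^r\ge n/k$. This gives at most $2k$ intervals. Rounding endpoints inward to successive grids splits each of them into at most $2r$ pieces, each spanning at most $R$ steps of one grid. For these pieces $h\le m^2$, so the mean square error is at most $C_qm^2/M$. Lemma 1 applies with $M=\lceil C_qm^2k^2r^2/\varepsilon^2\rceil$.

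For $k=1$, take $m=\lceil n^{1/(2r)}\rceil$ and $R=m^2$. Given a time $s_0$, let $s_{i+1}$ be the largest multiple of $R^{i+1}$ not exceeding $s_i-R^{i+1}$. Then $s_r\le0$, and $(s_{i+1},s_i]$ spans between $R$ and $2R$ steps of grid $i$. Hence $m\le h\le2m$, and the mean square error is at most $C_qm/M$. Lemma 1 applies with $M=\lceil C_qmr^2/\varepsilon^2\rceil$.

In both cases the number of runs is $O(rM\log n)$, as claimed. ∎

## Appendix B: Proof of the lower bound in Theorem 1

Our lower bounds use only the fact that a protocol returns all correlators in Eq. (2) to within $\varepsilon$. It suffices to prove them for qubits. To see this, let $\iota$ embed a qubit in $\mathbb C^q$, and let $\mathcal C$ be a channel with $\mathcal C\circ\iota=\mathrm{id}$. The process with initial state $\iota(\rho)$ and channels $\iota\circ\mathcal E_t\circ\mathcal C$ has all the qubit correlators among its own. An intervention $\mathcal I$ on it is simulated by $\mathcal C\circ\mathcal I\circ\iota$, and this preserves the number of settings.

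**Lemma 3.** *Let $\mathfrak P_x$ be a family of Markov processes indexed by a cube, and let $D$ be a pseudometric on the cube with*

$$
D(x,x')\le4000\,\varepsilon,\qquad d_k(\Upsilon_x,\Upsilon_{x'})\ge\frac{D(x,x')}{2\pi}.
$$

*Repeating a $k$-time TST protocol an absolute constant number of times gives an estimate $\hat x$ in the cube with $\mathbb E\,D(x,\hat x)\le27\varepsilon$ for every $x$.*

*Proof.* After each repetition, select a point whose correlators are within $\varepsilon$ of the returned ones, or any point if there is none. With probability at least $2/3$, its $D$-distance from $x$ is at most $4\pi\varepsilon$. With constantly many repetitions, this holds for a strict majority except with probability $1/4000$.

Let $\hat x$ be any point within $4\pi\varepsilon$ of a strict majority of the selected points, or an arbitrary point if there is none. On the good event, $D(x,\hat x)\le8\pi\varepsilon$. Hence $\mathbb E\,D\le8\pi\varepsilon+\varepsilon\le27\varepsilon$. ∎

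We write $N'=O(N)$ for the number of runs of the repeated protocol. The next lemma is a form of the van Trees inequality [14] for absolute error.

**Lemma 4.** *Let $x$ have prior density $\prod_v\alpha^{-1}\cos^2(\pi x_v/2\alpha)$ on the cube $|x_v|\le\alpha$. Let $y$ be the record of a protocol, including its seed, with likelihood smooth in $x$ and Fisher information $F_v(x)$ for the coordinate $x_v$. If $\xi-x_v$ is a function of $y$ and of the other coordinates, then*

$$
\mathbb E|\xi|\ge\tfrac12\big(\mathbb E F_v+\pi^2/\alpha^2\big)^{-1/2}.
$$

*Proof.* The joint density $P(x,y)$ vanishes at $x_v=\pm\alpha$, and

$$
J:=\mathbb E(\partial_v\ln P)^2=\mathbb EF_v+\pi^2/\alpha^2 .
$$

Let $\xi_w$ be $\xi$ clipped to $[-w,w]$. Integration by parts in $x_v$ gives

$$
\mathbb P(|\xi|<w)=\mathbb E\,\partial_v\xi_w=-\mathbb E[\xi_w\,\partial_v\ln P]\le w\sqrt J .
$$

Now integrate $\mathbb P(|\xi|\ge w)\ge1-w\sqrt J$ over $0\le w\le J^{-1/2}$. ∎

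We also use the standard fact that any measurement of a smooth family of unit vectors $\Psi$ has Fisher information at most $4\|\partial\Psi\|^2$ [17].

**Proof of the lower bound in Theorem 1.** Put

$$
\kappa=\max(1,\lfloor k/4\rfloor),\qquad\lambda=\lfloor\log_4(n/\kappa)\rfloor .
$$

Then $\kappa\ge k/7$. Since $n/\kappa\ge\max(4,n/k)$, we also have $\lambda\ge\max(1,L/6)$.

*The family.* Divide the first $\kappa4^\lambda$ times into $\kappa$ blocks $B$ of length $4^\lambda$, and divide each block repeatedly into quarters. A *node* is any of the resulting intervals of length at least $4$, including the blocks. For a node $v$ with quarters $v_1,\dots,v_4$, define

$$
g_v=\frac4{|v|}\big(\mathbf 1_{v_2}-\mathbf 1_{v_4}\big),\qquad\omega_v=\frac{|v|}{4^\lambda}.
$$

The vectors $g_v$ are mutually orthogonal, $\|g_v\|_2^2=8/|v|$, and $\sum_v\omega_v=\kappa\lambda$. The partial sums of $g_v$ lie in $[0,1]$. They equal $1$ on $v_3$. They vanish on $v_1$, at the last point of $v$, and outside $v$.

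Consider the phase processes with $\theta=\sum_vx_vg_v$ and $|x_v|\le\alpha:=2000\varepsilon/(\kappa\lambda)$. Set

$$
D(x,x')=\sum_B\max_{t\in B}|\phi_t(x)-\phi_t(x')|\le2\kappa\lambda\alpha=4000\varepsilon<\pi .
$$

We claim that $d_k\ge D/(2\pi)$. Recall that $|e^{i\beta}-1|\ge2|\beta|/\pi$ for $|\beta|\le\pi$. For $k=1$, the claim follows from $\langle0|\rho_t|1\rangle=\frac12e^{-i\phi_t}$.

For $k\ge2$, choose a maximizing time in each block whose maximum is nonzero. For one of the two signs, the blocks in which the phase difference at that time has this sign contribute at least $D/2$. In these blocks, mark the interval from the maximizing time to the last point, where $\phi=0$. This uses at most $2\kappa\le k$ times, and Eq. (4) proves the claim. Lemma 3 therefore provides an estimate $\hat x$.

*The available information.* Purify one run. The gate $e^{-i\theta_sZ/2}$ occurs once, so $\|\partial_{\theta_s}\Psi\|=1/2$ and the Fisher information for $\theta_s$ is at most $1$. The conditional scores of successive runs are martingale differences. Hence the Fisher matrix $F$ of the whole adaptive record, in the coordinates $\theta$, has $F_{ss}\le N'$.

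We have $F_v=g_v^TFg_v$, and the $g_v$ are orthogonal. It follows that

$$
\sum_v\omega_vF_v=\frac8{4^\lambda}\sum_v\frac{g_v^TFg_v}{\|g_v\|_2^2}\le\frac8{4^\lambda}\sum_{s\le\kappa4^\lambda}F_{ss}\le8\kappa N' .\tag{B1}
$$

*Accumulation of errors.* This step follows the idea of Ref. [12]. For an interval $u$, let

$$
H_u=\max_{t\in u}\,[\phi_t(x)-\phi_t(\hat x)],
$$

and put $\xi_v=H_{v_3}-H_{v_1}$. Since $H_v=\max_iH_{v_i}$,

$$
H_v\ge\tfrac14\sum_{i=1}^4H_{v_i}+\tfrac14|\xi_v| .
$$

Multiply by $\omega_v$ and sum over all nodes. The $H$ terms telescope, leaving in each block the maximum of $\phi(x)-\phi(\hat x)$ minus its average. Therefore

$$
2D(x,\hat x)\ge\tfrac14\sum_v\omega_v|\xi_v| .
$$

For a fixed record, changing $x_v$ shifts every phase in $v_3$ by the same amount and leaves those in $v_1$ unchanged. So Lemma 4 applies to $\xi_v$. Together with Jensen's inequality and (B1), it gives

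$$
27\varepsilon\ge\mathbb E\,D(x,\hat x)\ge\frac{\kappa\lambda}{16}\Big(\frac{8N'}\lambda+\frac{\pi^2}{\alpha^2}\Big)^{-1/2}.
$$

Since $\pi/2000<1/636$, we obtain

$$
\frac{8N'}\lambda\ge\Big(\frac{\kappa\lambda}\varepsilon\Big)^2\big(432^{-2}-636^{-2}\big).
$$

Thus $N\ge c\,\kappa^2\lambda^3/\varepsilon^2$, which proves the bound. ∎

## Appendix C: Proof of the lower bound in Theorem 2

Refine the outcomes so that every branch of every instrument has one Kraus operator. This can only help the protocol.

We first remove any preferred basis from the instruments. Let $\mathcal W_1,\dots,\mathcal W_n$ be unitary conjugations. The process with initial state $\mathcal W_1(\rho)$ and channels $\mathcal W_t\circ\mathcal E_t\circ\mathcal W_{t-1}^{-1}$ has a temporal state related to $\Upsilon$ by local unitaries, and these preserve $d_k$. Probing it with instruments $\mathcal I_t$ is the same as probing $\mathfrak P$ with $\mathcal W_t^{-1}\circ\mathcal I_t\circ\mathcal W_t$. Hence the conjugated settings also solve the task.

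Choose the $\mathcal W_t$ independently from the Haar measure, once for all runs, and include them in the seed. We call them *frames*.

For one setting, let $\Lambda_t$ be the sum of the conjugated branches at time $t$. The Haar average of a conjugated channel is depolarizing [18], so

$$
\mathbb E\,\Lambda_t(X)=(1-p_t)X+p_t\operatorname{Tr}(X)\,\mathbb I/2,\qquad0\le p_t\le\tfrac43 .
$$

We call $P(I)=\sum_{t\in I}p_t$ the *disturbance* of the setting on a set $I$ of times. The range of $p_t$ implies

$$
\Big|\prod_{t\in I}(1-p_t)\Big|\le e^{-P(I)/2},\qquad\Big|1-\prod_{t\in I}(1-p_t)\Big|\le P(I).\tag{C1}
$$

Let $\bar F(g)$ be the Fisher information of one run for moving $\theta$ in the direction $g$, averaged over the frames.

**Lemma 5.** *Consider a phase process with any $g$, or a reset process with $g$ supported in $(t_-,t_+]$ for one of its intervals. For every $\theta$,*

$$
\bar F(g)\le\sum_{s,t}g_sg_t\Gamma_{st},\qquad\Gamma_{st}=\prod_{\min(s,t)\le u<\max(s,t)}(1-p_u).
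$$

*Proof.* Purify the run. Let $\Psi_s$ be the final vector with $Z$ inserted just before the instrument at time $s$. The derivative in direction $g$ is $-\frac i2\sum_sg_s\Psi_s$, so the Fisher information is at most $\|\sum_sg_s\Psi_s\|^2$.

Let $\sigma_s$ be the state arriving at time $s$, averaged over earlier outcomes. For $s<t$ in the support of $g$,

$$
\langle\Psi_t|\Psi_s\rangle=\operatorname{Tr}\big[Z\;\mathcal U(\theta_t)\Lambda_{t-1}\cdots\mathcal U(\theta_{s+1})\Lambda_s(Z\sigma_s)\big].
$$

The state $\sigma_s$ is independent of the frames at times $s,\dots,t-1$. In the Heisenberg picture the rotations fix $Z$, and the averaged $\Lambda_u$ multiplies it by $1-p_u$. The average overlap is therefore $\Gamma_{st}\operatorname{Tr}(Z^2\sigma_s)=\Gamma_{st}$. ∎

In a reset process, the instruments must first create a coherence and then detect it. This makes the information quadratic in the disturbance.

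**Lemma 6.** *Let $I=[t_-,t_+]$ be an interval of a reset process, and let $g$ be supported in $(t_-,t_+]$. For every $\theta$,*

$$
\bar F(g)\le12\,\|g\|_1^2\,P(I)^2 .
$$

*Proof.* Since $\bar F$ is a positive quadratic form, it suffices to treat one coordinate $\theta_s$. Because of the resets, the outcomes outside $I$ are independent of those inside and do not depend on $\theta_s$.

Let $y$ denote the outcomes at times $t_-,\dots,s-1$, and let $z$ denote those at times $s,\dots,t_+$. Write the unnormalized state arriving at time $s$ as $a_y(\mathbb I+\mathbf u_y\cdot\boldsymbol\sigma)/2$. Let $E_z$ be the product of the subsequent Kraus operators and rotations, and write $E_z^\dagger E_z=b_z(\mathbb I+\mathbf w_z\cdot\boldsymbol\sigma)$. Then $\sum_ya_y=\sum_zb_z=1$, both vectors have length at most $1$, and

$$
p(y,z)=a_yb_z(1+\mathbf u_y\cdot\mathbf w_z),\qquad
\partial_{\theta_s}p(y,z)=a_yb_z\,(\mathbf e_3\times\mathbf u_y)\cdot\mathbf w_z .
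$$

Let $\beta$ be the angle between $\mathbf u$ and $\mathbf w$. Since $\mathbf e_3\times\mathbf u$ is orthogonal to $\mathbf u$,

$$
[(\mathbf e_3\times\mathbf u)\cdot\mathbf w]^2\le|\mathbf e_3\times\mathbf u|^2\,|\mathbf w|^2\sin^2\beta .
$$

Moreover, $\sin^2\beta\le2(1-|\cos\beta|)\le2(1+\mathbf u\cdot\mathbf w)$. The Fisher information is therefore at most

$$
2\Big(\sum_ya_y|\mathbf e_3\times\mathbf u_y|^2\Big)\Big(\sum_zb_z|\mathbf w_z|^2\Big).\tag{C2}
$$

The two sums depend on disjoint sets of frames, so we may average them separately.

For the first sum, use $|\mathbf e_3\times\mathbf u|^2\le1-u_3^2\le2(1-u_3)$. The state at $t_-$ is $|0\rangle$, so the average of $\sum_ya_yu_{y,3}$ is $\prod_{t_-\le t<s}(1-p_t)$. By (C1), the first sum has average at most $2P(I)$.

For the second sum, let $V$ be the product of the rotations at times $s+1,\dots,t_+$. Then

$$
|\operatorname{Tr}V^\dagger E_z|^2\le\|E_z\|_1^2=2b_z\Big(1+\sqrt{1-|\mathbf w_z|^2}\Big)\le b_z\big(4-|\mathbf w_z|^2\big).
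$$

Now $\sum_z|\operatorname{Tr}V^\dagger E_z|^2$ is the superoperator trace of the channel with Kraus operators $V^\dagger E_z$. The frame average of this channel is depolarizing, with superoperator trace

$$
1+3\prod_{s\le t\le t_+}(1-p_t)\ge4-3P(I).
$$

So the second sum has average at most $3P(I)$. Substituting into (C2) proves the lemma. ∎

We next find an interval on which all $r$ settings are uninformative at once. Fix integers $m,\mu\ge1$. Call a setting *weak* on $I$ if $P(I)\le1/\mu$. Call it *strong* on $I$ if, when $I$ is divided into $m$ equal consecutive parts, its disturbance on every part is at least $1$.

**Lemma 7.** *Every interval of at least $2(m\mu)^r$ times contains an interval $I$ of one of the following types.*

*(a) $|I|=2$, and every setting is weak on $I$.*

*(b) $I$ consists of $m$ equal parts of at least two times each, and every setting is weak or strong on $I$.*

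*Proof.* At stage $j$ we keep an interval of $2(m\mu)^{r-j}$ times on which at least $j$ settings are weak. Suppose that $j<r$ and that the interval is not of type (b). Then some setting that is not weak has disturbance below $1$ on one part. Divide that part into $\mu$ equal pieces, and keep the piece on which this setting has least disturbance. The setting is weak there, and weakness passes to subintervals, so we have reached stage $j+1$. At stage $r$ the interval is of type (a). ∎

For an interval of type (b), let $t_1<\dots<t_m$ be the last points of its parts. For a strong setting, (C1) gives

$$
|\Gamma_{t_it_j}|\le e^{-(|i-j|-1)/2}\qquad(i\ne j).
$$

The absolute row sums of this matrix are at most $1+2/(1-e^{-1/2})<7$. By Lemma 5, every strong setting therefore satisfies

$$
\bar F(g)\le7\|g\|_2^2\qquad\text{for }g\text{ supported on }\{t_1,\dots,t_m\}.\tag{C3}
$$

We will conclude as follows. Suppose that a family with $\kappa$ parameters satisfies $d_k\ge\|x-x'\|_1/(2\pi)$ whenever $\|x-x'\|_1\le\pi$. Suppose also that every setting has $\bar F\le f$ for every parameter. Lemmas 3 and 4, with $\alpha=2000\varepsilon/\kappa$ and $\xi=x_v-\hat x_v$, give

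$$
27\varepsilon\ge\frac\kappa2\Big(N'f+\frac{\pi^2}{\alpha^2}\Big)^{-1/2},
\qquad\text{and hence}\qquad
N\ge\frac{c\,\kappa^2}{f\varepsilon^2}.\tag{C4}
$$

**Proof of the lower bound in Theorem 2 for $k=1$.** Let $m=\mu=2\lfloor\frac12(n/2)^{1/(2r)}\rfloor$. If $m=0$, then $n^{1/(2r)}<3$ and the bound follows from Theorem 1. Otherwise $m\ge n^{1/(2r)}/3$ and $2m^{2r}\le n$, so Lemma 7 provides an interval $I=[t_-,t_+]$.

Write $\delta_t$ for the coordinate vector of time $t$. According to the type of $I$, take

$$
g=\delta_{t_-}-\delta_{t_+}\qquad\text{or}\qquad g=\frac2m\Big(\sum_{j\le m/2}\delta_{t_j}-\sum_{j>m/2}\delta_{t_j}\Big).
$$

Consider the phase processes $\theta=xg$. One of the phases $\phi_t$ equals $x$, so $d_1\ge|x-x'|/\pi$ for $|x-x'|\le\pi$.

We have $\sum_tg_t=0$ and $\|g\|_1=2$. For a weak setting, Lemma 5 and (C1) give

$$
\bar F(g)\le\sum_{s,t}g_sg_t(\Gamma_{st}-1)\le4P(I)\le4/m .
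$$

For a strong setting, (C3) gives $\bar F(g)\le28/m$. Now (C4) gives $N\ge c\,m/\varepsilon^2$. ∎

**Proof of the lower bound in Theorem 2 for $k\ge2$.** Let

$$
\kappa=\lfloor k/2\rfloor,\qquad\mu=\lfloor(n/k)^{1/(3r)}\rfloor,\qquad m=\mu^2\ge\tfrac14(n/k)^{2/(3r)} .
$$

There are $\kappa$ disjoint blocks of $2\lfloor n/k\rfloor\ge2(m\mu)^r$ times. In each block $B$, take the interval $I_B=[t_-,t_+]$ of Lemma 7. Put $g_B=\delta_{t_+}$ for type (a), and $g_B=\frac1m\sum_j\delta_{t_j}$ for type (b). In both cases $g_B$ is nonnegative, is supported in $(t_-,t_+]$, and sums to $1$.

Consider the reset processes with these intervals and $\theta=\sum_Bx_Bg_B$. Mark the intervals on which $x_B-x_B'$ has the sign that carries at least half of $\|x-x'\|_1$. Equation (5) gives $d_k\ge\|x-x'\|_1/\pi$ for $\|x-x'\|_1\le\pi$.

A setting that is weak on $I_B$ has $\bar F(g_B)\le12/\mu^2=12/m$, by Lemma 6. A strong setting has $\bar F(g_B)\le7/m$, by (C3). Now (C4) gives $N\ge c\,\kappa^2m/\varepsilon^2$. ∎

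**Proof of Corollary 1.** Here $p_t=1$ for all $t<n$, so Lemma 5 gives $\bar F(g)\le\|g\|_2^2$. Use the family of Appendix B with $x_v=0$ except at the $\kappa$ blocks. Then $D(x,x')=\|x-x'\|_1$, and each block has $\|g_B\|_2^2=8/4^\lambda\le32\kappa/n$. Now (C4) gives $N\ge c\,\kappa n/\varepsilon^2$. ∎

## Appendix D: Proof of Theorem 3

We use a many-versus-one testing argument, as in Ref. [19]. The reference process $\mathfrak P_0$ emits half of a fresh Bell pair $|\Phi\rangle$ at each time. It keeps the partner qubit and stores the qubit that is returned.

Let $S$ be a set of $k$ times, with $t=\max S$ and $S'=S\setminus\{t\}$. On the first $t-1$ stored pairs, let $|\emptyset\rangle=|\Phi\rangle^{\otimes(t-1)}$. Let $|S'\rangle$ be this vector with $Z$ applied to one half of each pair in $S'$. Just before time $t$, the process $\mathfrak P_S$ measures

$$
O_S=\tfrac12\big(|S'\rangle\langle\emptyset|+|\emptyset\rangle\langle S'|\big).
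$$

On result $o$ it emits $(\mathbb I+6\varepsilon oZ)/2$. At all other times it acts like $\mathfrak P_0$.

The correlator with $Z$ at the times in $S$ is $0$ for $\mathfrak P_0$. For $\mathfrak P_S$ it is $6\varepsilon\langle S'|O_S|\emptyset\rangle\ge3\varepsilon$. A successful protocol therefore distinguishes the two processes. By Pinsker's inequality, the relative entropy between its records is at least $2/9$.

Fix the experiment of one run. Under $\mathfrak P_0$, let $\sigma_y$ be the normalized state of the stored pairs given outcome $y$. With $Z_t$ acting on the partner qubit of pair $t$,

$$
\frac{p_S(y)}{p_0(y)}=1+6\varepsilon\operatorname{Tr}[\sigma_y\,(O_S\otimes Z_t)].\tag{D1}
$$

Let $Q_{S',t}$ and $Q_{\emptyset,t}$ project onto $|S'\rangle$ and $|\emptyset\rangle$. Let $\Pi_t$ project pair $t$ onto the orthogonal complement of $|\Phi\rangle$. Since $\langle\Phi|Z_t|\Phi\rangle=0$, we have $Z_t=\Pi_tZ_t+(\mathbb I-\Pi_t)Z_t\Pi_t$. Hence, for any unit vector $\psi$,

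$$
|\langle\psi|O_S\otimes Z_t|\psi\rangle|\le\|Q_{S',t}\Pi_t\psi\|+\|Q_{S',t}\psi\|\,\|Q_{\emptyset,t}\Pi_t\psi\| .
$$

The projectors $Q_{S',t}\Pi_t$ are orthogonal for different $S$, because each identifies $S$ as the first $k$ pairs not in the state $|\Phi\rangle$. Likewise, the $Q_{S',t}$ are orthogonal for fixed $t$, and the $Q_{\emptyset,t}\Pi_t$ are orthogonal for different $t$. Thus

$$
\sum_S\langle\psi|O_S\otimes Z_t|\psi\rangle^2\le4,
$$

and by convexity the same bound holds for each $\sigma_y$.

Apply $-\ln(1+z)\le-z+z^2$, valid for $|z|\le\frac12$, to (D1). The linear term has mean zero under $p_0$, so

$$
\sum_S\mathrm{KL}(p_0\|p_S)\le144\,\varepsilon^2
$$

for every experiment. The chain rule bounds the corresponding sum for $N$ adaptive runs by $144N\varepsilon^2$. Therefore $144N\varepsilon^2\ge\frac29\binom nk$. ∎
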